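# UNDER k-ALLELE MODELS WITH EPISTASIS THE LIKELIHOOD CAN STAY UNBOUNDED UP TO AN ASYMPTOTICALLY SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

Buzbas and Joyce showed that the stationary likelihood of a Wright–Fisher $k$-allele model with selection is unbounded at some point of data space. We ask how many independent, fully observed populations are needed to remove this singularity almost surely when all genotype fitnesses are unknown. At one locus the answer is $k$. For $L\ge2$ unlinked loci with unrestricted epistasis we prove that it is asymptotic, as $k+L\to\infty$, to
$$\frac{(k(k+1)/2)^L}{L(k-1)+1}.$$
This is $k^3/8+O(k^2)$ for two loci and about $3^L/(L+1)$ for biallelic loci. The asymptotic threshold is the same whether or not the mutation parameters are known. Below the threshold, with positive probability, the maximum likelihood estimate does not exist and the posterior under a uniform prior on all selection parameters is improper. For fixed $L$ and large $k$, we also construct a selective scheme under which this probability tends to one as selection strengthens, with a number of populations of the same order as the threshold.

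## 1. Introduction.

We first fix some terms. Consider $L$ unlinked loci in a diploid population, each with alleles labelled $0,\dots,k-1$, where $k\ge2$. A *gamete* is a choice of one allele at each locus. A *genotype* is a choice of an unordered pair at each locus. There is *epistasis* when the fitness of a genotype is not a sum of contributions from the separate loci. We allow each genotype its own fitness. Write
$$K=k^L,\qquad G=\left(\frac{k(k+1)}2\right)^L,\qquad d=L(k-1),\qquad D=d+1,$$
so that there are $K$ gametes and $G$ genotypes.

Allele $0$ serves as a reference. The frequencies $x_{ia}$ of the alleles $a\ge1$ at the loci $i=1,\dots,L$ form a point $x$ in a product $\Delta\subset\mathbb R^d$ of $L$ simplices. We record a genotype or a gamete by its vector of nonreference allele counts, and denote the set of genotypes by $\mathcal G\subset\{0,1,2\}^d$.

Let $\sigma_\alpha$ be the scaled selective disadvantage of genotype $\alpha$. Let $p_\alpha(x)$ be its frequency under Hardy–Weinberg proportions and linkage equilibrium. The mean disadvantage is $S(x)=\sum_\alpha\sigma_\alpha p_\alpha(x)$. As the $\sigma_\alpha$ vary, $S$ ranges over
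$$V=\operatorname{span}\{x^\alpha:\alpha\in\mathcal G\},$$
the polynomials of degree at most two in the frequencies at each locus. With parent independent mutation, the stationary density of the diffusion limit is
$$f_{\rm Sel}(x\mid\boldsymbol\theta,S)=\frac{e^{-S(x)}}{E_{\rm Neut}(e^{-S(X)})}\,f_{\rm Neut}(x\mid\boldsymbol\theta),\tag{1}$$
where $f_{\rm Neut}$ is a product of Dirichlet densities with parameters $\theta_{ia}>0$ [Wright (1949), Fearnhead (2006)]. Only $S$ modulo constants matters.

For $L=1$, Theorem 1 of Buzbas and Joyce (2009) exhibits a point at which (1) is unbounded in the selection parameters. Those authors name multiple loci as the goal of their methods, and warn that complex models may conceal such problems. Inference for particular epistatic schemes was later developed by Buzbas, Joyce and Rosenberg (2011).

This article determines how far the singularity extends in the unrestricted model. Our data are the frequencies $x^1,\dots,x^n$ in $n$ independent populations, each with density (1). The least $n$ for which the maximum likelihood estimate (MLE) exists almost surely is called the maximum likelihood threshold. It has been studied extensively for Gaussian graphical models [Buhl (1993), Gross and Sullivant (2018), Blekherman and Sinn (2019)]. We know of no earlier determination for (1) with $L\ge2$.

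Section 2 states the results and relates the proofs to earlier work. Section 3 gives the consequences for bootstrap and Bayesian inference, Section 4 contains examples, and Section 5 discusses limitations. Proofs are in the appendices.

## 2. Persistence of the singularity.

Data points are always taken in the interior of $\Delta$. Call a data set *singular* if some nonzero $A\in V$ satisfies
$$A\ge0\ \text{on }\Delta,\qquad A(x^1)=\dots=A(x^n)=0.\tag{2}$$
In words, some nonneutral selective scheme places every observed population at a global maximum of mean fitness. The following is the usual existence criterion for exponential families, specialized to (1).

**LEMMA 1.** *Fix $\boldsymbol\theta$. If (2) holds, then for every $S$ the likelihood at $S+\sigma A$ increases to infinity as $\sigma\to\infty$. If the data are not singular, the likelihood is bounded and has a unique maximizer modulo constants.*

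Let $n^*=n^*(k,L)$ be the least $n$ for which the singular data sets have Lebesgue measure zero. Deleting populations preserves singularity, and (1) is positive. So for every value of the parameters, the MLE exists almost surely when $n\ge n^*$ and fails to exist with positive probability when $n<n^*$.

**THEOREM 1.**

a. *If $n<K$, every data set is singular. If $n\ge K$, the nonsingular data sets form a nonempty open set. For one locus, $n^*(k,1)=k$.*

b. *There are absolute constants $C,c>0$ such that, for all $k\ge2$ and $L\ge2$,*
$$\left(1-\frac{Ce^{-cL}}{k}\right)\frac GD\ \le\ n^*(k,L)\ \le\ \left\lceil\frac GD\right\rceil+D.\tag{3}$$

*In particular, $n^*\sim G/D$ as $k+L\to\infty$ with $L\ge2$.*

(See Appendices A and B for the proof.)

Part (a) is elementary. Its one-locus case also follows from the description of the interior of the completely positive cone in Dickinson (2010). The upper bound in (3) reflects the $D$ linear conditions, one value and $d$ derivatives, that each population imposes on $A$. It follows from the bound on generic ranks of Blomenhofer and Casarotti (2023).

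Our main result is the lower bound in (3). It says that the requirement $A\ge0$ costs almost nothing beyond these linear conditions. This cannot be seen from sums of squares alone: when $n\ge K$, almost no data set is annihilated by a nonzero sum of squares in $V$.

Nonnegative polynomials with prescribed zeros are studied by Reznick (2007), following Hilbert, and by Blekherman, Iliman and Kubitzke (2015). Di Dio and Kummer (2021) use polynomials vanishing on grids to obtain lower bounds in moment problems. A lower bound on $n^*$ requires zeros that can all be moved freely.

We start from a sum of squares whose zeros form a complete intersection. We show that nearly $G/D$ of these very special points impose independent conditions, so that the polynomial can follow any small displacement of them. The independence proof uses the stationarity argument of Ådlandsvik (1988), Nenashev (2017) and Blomenhofer and Casarotti (2023). The last of these relies on an irreducible group action, which a general complete intersection lacks. We replace it by a degeneration to a finite abelian group and an eigenvalue bound.

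The singular event can also be likely.

**THEOREM 2.** *Let $L\ge2$ and suppose $B=\lfloor k/(2\cdot9^L)\rfloor\ge2$. There is an $A\in V$ such that, for every $\boldsymbol\theta$ and every $n\le(B^{2L-1}-1)/2$,*
$$\lim_{\sigma\to\infty}P_{\rm Sel}(\text{the data are singular}\mid\boldsymbol\theta,\sigma A)=1.$$

(See Appendix D for the proof.)

For fixed $L$ and large $k$, the permitted $n$ has order $k^{2L-1}$. By Theorem 1, no larger order is possible.

## 3. Methods to assess the error in estimates.

Buzbas and Joyce (2009) compare the parametric bootstrap with a posterior under uniform priors. In the unrestricted model, the singularity affects both methods, and knowing the mutation parameters changes the threshold very little.

**COROLLARY 1.**

a. *If $n<n^*$, a data set drawn from (1), with any parameter values, is singular with positive probability. This applies in particular to each parametric bootstrap replicate. For singular data, the posterior under Lebesgue measure on $V$ modulo constants is improper, whether $\boldsymbol\theta$ is known or has an independent prior.*

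b. *If $n\ge\lceil G/D\rceil+D+kL$, the joint MLE of $(\boldsymbol\theta,S)$ exists almost surely. Hence, for $L\ge2$, the threshold for joint estimation is also asymptotic to $G/D$.*

(See Appendix C for the proof.)

## 4. Examples.

*4.1. Two polymorphic loci.* For $L=2$, Theorem 1 gives $n^*=k^3/8+O(k^2)$. With fewer than $k^2$ populations the likelihood is always unbounded. From $k^2$ populations up to $n^*-1$, bounded and unbounded likelihoods both have positive probability. At one locus there is no such intermediate range.

*4.2. Many biallelic loci.* For $k=2$,
$$n^*=\bigl(1+O(e^{-cL})\bigr)\frac{3^L}{L+1}$$
for some $c>0$. The one-locus rule, one population per gamete, would suggest $2^L$ and is too small by an exponential factor.

## 5. Discussion.

The singularity of Buzbas and Joyce (2009) survives replication for asymptotically as long as a count of parameters allows. Both bounds in (3) concern unrestricted fitnesses and exactly observed frequencies. Restricted schemes, such as symmetric overdominance, can need far fewer populations, and proper priors always give proper posteriors.

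Theorem 1 asserts positive probability only. Theorem 2 gives probability near one, but for a specially constructed scheme and with a very small constant. We do not know whether that constant can be raised to match (3), or how many populations are typically needed under neutrality.

## APPENDIX A: PROOFS OF LEMMA 1 AND THEOREM 1(a)

Let $M$ be the $K$-dimensional span of the monomials $x^\beta$, with $\beta$ a gamete. A product of two elements of $M$ lies in $V$.

**PROOF OF LEMMA 1.** Up to a constant, the log likelihood is
$$-\sum_jS(x^j)-n\log E_{\rm Neut}(e^{-S}).$$
Under (2), adding $\sigma A$ leaves the first term unchanged. Since $A>0$ almost everywhere, the expectation decreases to zero.

Suppose the data are not singular. Normalize $S$ by $\min_\Delta S=0$ and put $\|S\|=\max_\Delta S$. By compactness, $\sum_jS(x^j)\ge2c\|S\|$ for some $c>0$. The functions $S/\|S\|$ are uniformly Lipschitz, so $P_{\rm Neut}(S\le c\|S\|/n)$ is bounded below by a positive constant. The log likelihood is therefore at most a constant minus $c\|S\|$. It is strictly concave modulo constants, so it has a unique maximizer. $\square$

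**PROOF OF THEOREM 1(a).** If $n<K$, some nonzero $g\in M$ vanishes on the data, and $A=g^2$ satisfies (2).

A nonnegative quadratic on a simplex has zero gradient at each interior zero. If it has $k$ affinely independent interior zeros, its gradient, being affine, vanishes identically, and so does the quadratic. This gives $n^*(k,1)=k$.

For general $L$, choose $k$ such points at each locus and form the product grid of $K$ points. Applying the preceding observation to one locus after another shows that any data set containing the grid is nonsingular. Finally, the singular data sets are relatively closed, because the nonnegative $A\in V$ of norm one form a compact set. $\square$

## APPENDIX B: PROOF OF THEOREM 1(b)

The spaces $V$ and $M$ are preserved by invertible affine maps acting separately on each locus. We may therefore construct examples on any product of $L$ simplices of dimension $k-1$, and map that product onto $\Delta$ afterwards.

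For $y\in\mathbb C^d$, let $T_y$ be the span of the functionals $f\mapsto f(y)$ and $f\mapsto\partial_jf(y)$ on the complexification of $V$. It has dimension $D$. Write $T_I=\sum_{y\in I}T_y$, and call a finite set $I$ *independent* if this sum is direct. We identify a functional with its vector of values on the monomials. Then, for $y\in(\mathbb C^*)^d$,
$$T_y=\{(y^\alpha\ell(\alpha))_{\alpha\in\mathcal G}:\ \ell\text{ a complex affine function}\}.\tag{4}$$

**LEMMA 2.** *Let $F\in V$ be nonnegative on $\Delta$. Suppose its zeros in $\Delta$ are exactly $x^1,\dots,x^n$, that they are interior and independent, and that the Hessian of $F$ is positive definite at each. Then every data set sufficiently close to $(x^1,\dots,x^n)$ is singular.*

**PROOF.** By independence, the map sending $f\in V$ to its values and gradients at $n$ nearby points is onto, and has a right inverse depending continuously on the points. So a small correction of $F$ vanishes, with its gradient, at the displaced points. The corrected polynomial is strictly convex on fixed small balls about the $x^j$, and hence nonnegative there. It remains positive on the rest of $\Delta$. $\square$

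### B.1. A criterion for independence.

Let $\tilde\alpha\in\mathbb R^{kL}$ list all allele counts of the genotype $\alpha$, including those of the reference alleles, with $2/k$ subtracted from each. It lies in the $d$-dimensional space $R_0$ of vectors that sum to zero at each locus, and
$$L(2-4/k)\le|\tilde\alpha|^2\le4L.$$
For $a>0$, define unit vectors
$$v_\alpha=(\sqrt a,\tilde\alpha)/s_\alpha\in\mathbb R\oplus R_0,\qquad s_\alpha=(a+|\tilde\alpha|^2)^{1/2}.$$

The matrix $\sum_\alpha v_\alpha v_\alpha^\top$ commutes with permutations of the loci and of the alleles within a locus. These act irreducibly and nontrivially on $R_0$. The matrix is therefore block diagonal, and scalar on $R_0$.

Its first entry is $\sum_\alpha a/(a+|\tilde\alpha|^2)$, which increases continuously from at most $1$ to $G$ as $a$ runs over $(0,\infty)$. Choose $a$ to make this entry $G/D$. Since the trace is $G$, we obtain
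$$\sum_{\alpha\in\mathcal G}v_\alpha v_\alpha^\top=\frac GD\,I_D,\qquad a\le\frac4{k-1}.\tag{5}$$
The bound on $a$ follows from $1/D\ge a/(a+4L)$. This normalization is an instance of the radial isotropic position of Forster (2002).

**LEMMA 3.** *Let $H$ be a finite subgroup of $(\mathbb C^*)^d$. Let $\mathcal G^\circ\subset\mathcal G$ be such that the characters $y\mapsto y^\alpha$, $\alpha\in\mathcal G^\circ$, are distinct on $H$, and*
$$\sum_{\alpha\in\mathcal G^\circ}v_\alpha v_\alpha^\top\succeq\rho I_D,\qquad\rho>0.\tag{6}$$
*Let $Z_1,Z_2,\dots$ be subsets of $(\mathbb C^*)^d$, each of size $\delta$, such that every $y\in H$ is a limit of points $y_\nu\in Z_\nu$. Suppose there is a function $r$ with $\dim T_I=r(|I|)$ for all $\nu$ and all $I\subset Z_\nu$.*

*If $m_0$ is an integer with $1\le m_0\le\delta-D-2$, then $r(m)\ge D\min(m,\rho)$ for some $m$ with $m_0\le m\le m_0+D$.*

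**PROOF.** For $I\subset Z_\nu$ of size $m$ and $y\in Z_\nu\setminus I$,
$$\dim(T_y\cap T_I)=D+r(m)-r(m+1)=:e(m).$$
This is nondecreasing in $m$ and takes values in $\{0,\dots,D\}$. Hence $e(m)=e(m+1)=:e$ for some $m$ in the stated range. Fix this $m$.

Adding to $I$ a point other than $y$ does not change $T_y\cap T_I$, because it does not change its dimension. Consequently, exchanging one point of $I$ for another point different from $y$ does not change it either. So $E_y=T_y\cap T_I$ is the same $e$-dimensional space for all $m$-sets $I$ avoiding $y$.

Put $W_\nu=\sum_{y\in Z_\nu}E_y$. Then $W_\nu\subset T_I$ for every $m$-set $I$. If $y\in I$, the space $W_\nu+T_{I\setminus\{y\}}$ lies in $T_{I'}$ for an $m$-set $I'$ avoiding $y$, and so meets $T_y$ exactly in $E_y$. Adding the spaces $T_y$, $y\in I$, to $W_\nu$ one at a time gives
$$r(m)=\dim W_\nu+m(D-e).\tag{7}$$
In particular, $\dim W_\nu$ does not depend on $\nu$. Pass to a subsequence along which $W_\nu$ converges to a subspace $W$. Since $T_y$ varies continuously with $y$, we have $\dim(W\cap T_y)\ge e$ for all $y\in H$.

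We claim that $\dim W\ge e\rho$. Define $R:\mathbb C^{\mathcal G}\to\mathbb C^{\mathcal G^\circ}$ by $(R\xi)_\alpha=\xi_\alpha/s_\alpha$. Let $U$ be the matrix with rows $v_\alpha^\top$, $\alpha\in\mathcal G^\circ$. By (4), $RT_y$ is the column space of $\operatorname{diag}(y^\alpha)U$. By (6), $U$ has rank $D$, so $R$ is injective on $T_y$.

For $y\in H$, the matrix $\operatorname{diag}(y^\alpha)$ is unitary. The orthogonal projection $\Pi_y$ onto $RT_y$ therefore has entries
$$y^{\alpha-\alpha'}\,v_\alpha^\top(U^\top U)^{-1}v_{\alpha'}.$$
By orthogonality of characters, the average of $\Pi_y$ over $H$ is diagonal. By (6), its diagonal entries are at most $1/\rho$.

Let $\Pi$ be the orthogonal projection onto $RW$. Then
$$\operatorname{tr}(\Pi\,\Pi_y)\ge\dim(RW\cap RT_y)\ge e.$$
Averaging over $H$ gives $e\le\dim W/\rho$, as claimed. Now (7) yields
$$r(m)\ge e\rho+m(D-e)\ge D\min(m,\rho).\qquad\square$$

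### B.2. The upper bound.

Take $H$ to consist of the vectors whose coordinates are $p$th roots of unity, with $p$ large. Take $\mathcal G^\circ=\mathcal G$ and $\rho=G/D$. Let the $Z_\nu$ be general perturbations of $H$, so that $r(m)$ is the dimension attained by $m$ general points.

Lemma 3, with $m_0=\lceil G/D\rceil$, gives $r(\lceil G/D\rceil+D)=G$. This is the nonvanishing of a polynomial minor, so it holds for almost every real data set of that size. A polynomial satisfying (2) has zero gradient at the data, and must then be zero.

### B.3. A lattice that separates most genotypes.

**LEMMA 4.** *There are absolute constants $C,c>0$ with the following property. For all $k,L\ge2$, there are a lattice $\Gamma\subset\mathbb Z^d$, generated by $d$ linearly independent differences of gametes, and a set $\mathcal G^\circ$ of genotypes distinct modulo $\Gamma$, such that*
$$\Bigl\|\sum_{\alpha\notin\mathcal G^\circ}v_\alpha v_\alpha^\top\Bigr\|\le\frac{Ce^{-cL}}k\cdot\frac GD.\tag{8}$$

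**PROOF.** We give one construction for large $L$ and another for bounded $L$.

*Large $L$.* By Theorem 1.2 of Dong and Rudelson (2022), there is an absolute $\kappa>0$ such that, for every $L$, some $L\times L$ matrix with entries $\pm1$ has smallest singular value at least $\kappa\sqrt L$. Let $\Gamma_0\subset\mathbb Z^L$ be generated by its rows. Let $\Gamma$ be the direct sum of $k-1$ copies of $\Gamma_0$, one for each allele label $b\ge1$, with coordinates indexed by the loci. Each of the $d$ generators is a difference of two gametes that use only the labels $0$ and $b$.

Let $\mathcal U$ be the set of nonzero vectors in $\Gamma_0\cap[-2,2]^L$, and put $\eta=\kappa^2/16$. The integer coefficient vector of any $u\in\mathcal U$ has norm at most $2/\kappa$, so $|\mathcal U|\le L^{O(1)}$. Also $|u|^2\ge\kappa^2L$, so $u$ has at least $4\eta L$ nonzero entries.

Let $\mathcal G^\circ$ consist of the genotypes congruent to no other genotype. Suppose that $\alpha'\ne\alpha$ is congruent to $\alpha$. Let $u_b\in[-2,2]^L$ record the change in the counts of label $b$ from $\alpha$ to $\alpha'$. Then $u_b\in\mathcal U\cup\{0\}$ for $b\ge1$, and $u_0=-\sum_{b\ge1}u_b$.

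Either some $u_b$ with $b\ge1$ has at least $\eta L$ negative entries, or the entries of every nonzero such $u_b$ sum to at least $3\eta L-2\eta L=\eta L$. In the second case, at most $2/\eta$ of these vectors are nonzero, because the entries of $u_0$ sum to at least $-2L$. So $u_0$ belongs to a fixed list of $L^{O(1)}$ vectors. Its entries sum to at most $-\eta L$, so at least $\eta L/2$ of them are negative.

Wherever $u_b$ is negative, $\alpha$ carries label $b$. In both cases, then, $\alpha$ carries a single label throughout one of $L^{O(1)}$ fixed sets of at least $\eta L/2$ loci. A fraction $2/(k+1)$ of the one-locus genotypes carry a given label. Hence
$$|\mathcal G\setminus\mathcal G^\circ|\le G\,k\,L^{O(1)}\left(\frac2{k+1}\right)^{\eta L/2}.$$
The $v_\alpha$ are unit vectors and $D\le kL$. For $L\ge L_0:=6/\eta$, the left side of (8), divided by $G/D$, is therefore at most
$$8k^{-1}L^{O(1)}(2/3)^{\eta L/2-3}.$$
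This proves (8) for these $L$.

*Bounded $L$.* Let $2\le L<L_0$. The finitely many cases with $k\le3$ are covered by taking $\Gamma=\mathbb Z^d$, $\mathcal G^\circ=\varnothing$ and $C$ large. Assume $k\ge4$.

Number the nonreference alleles $1,\dots,d$, cycling through the loci, so that consecutive numbers belong to different loci. Let $\mathbf e_j$ be the corresponding unit vectors, and generate $\Gamma$ by
$$\mathbf e_2-\mathbf e_1,\qquad \mathbf e_j-(\mathbf e_{j-1}+\mathbf e_{j-2})\quad(3\le j\le d),\qquad \mathbf e_d+\mathbf e_{d-1}.$$
All are differences of gametes. Let $\phi(\alpha)=\sum_jF_j\alpha_j$, where $F_1=F_2=1,\ F_3=2,\dots$ are the Fibonacci numbers. The first $d-1$ generators are linearly independent and are annihilated by $\phi$. The last has value $F_{d+1}$. So all $d$ are linearly independent, and $\phi$ modulo $F_{d+1}$ is constant on cosets of $\Gamma$.

Call the reference alleles and the alleles $1,2,3$ *special*. Call two alleles *neighbors* if they are equal, consecutively numbered, or both special. Let $\mathcal G^\circ$ consist of the genotypes in which no two of the $2L$ genes carry neighboring alleles.

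For $\alpha\in\mathcal G^\circ$, replace the number $1$ by $2$ if it occurs. The allele numbers of $\alpha$ then form a subset of $\{2,\dots,d\}$ with no two consecutive members. Thus $0\le\phi(\alpha)<F_{d+1}$, and uniqueness of the Zeckendorf representation recovers this subset from $\phi(\alpha)$.

If the subset does not contain $2$, it determines $\alpha$. If it does, then $\alpha$ has no reference allele and its other $2L-1$ alleles are known. The locus with a vacancy shows whether the last allele is $1$ or $2$. So the members of $\mathcal G^\circ$ are distinct modulo $\Gamma$.

Each allele has $O(1)$ neighbors. Hence $O(k^{2L-1})$ genotypes are excluded, and $O(k^{2L-2})$ of these carry any given allele. For a unit vector $(z,u)\in\mathbb R\oplus R_0$, the product $\langle\tilde\alpha,u\rangle$ is the sum of the entries of $u$ over the $2L$ genes of $\alpha$. Since $s_\alpha\ge1$, the Cauchy–Schwarz inequality gives
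$$\langle v_\alpha,(z,u)\rangle^2\le(2L+1)\Bigl(az^2+\sum_{\text{genes of }\alpha}u_{\rm allele}^2\Bigr).$$
Summing over the excluded genotypes and using $a\le4/(k-1)$ gives $O(k^{2L-2})$. As $G/D$ has order $k^{2L-1}$, (8) follows. $\square$

### B.4. The lower bound.

For $g=(g_1,\dots,g_d)\in(M\otimes\mathbb C)^d$, let $Z(g)$ be the common zero set. This is the affine part of a linear section of the Segre variety $(\mathbb P^{k-1})^L$, whose degree is $\delta=d!/((k-1)!)^L$. By Bertini's theorem, for $g$ in a nonempty Zariski open set $\Omega$, the section consists of $\delta$ simple points, all in $(\mathbb C^*)^d$.

We use the uniform position theorem: the monodromy group of the general hyperplane section of an irreducible complex projective curve is the full symmetric group [Harris (1980), Arbarello et al. (1985), Chapter III, Section 1]. Apply it to the curve cut out by general $g_1,\dots,g_{d-1}$, which is irreducible by Bertini's theorem. It follows that, for each $m\le\delta$, the variety
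$$\{(g,y_1,\dots,y_m):\ g\in\Omega,\ y_1,\dots,y_m\in Z(g)\text{ distinct}\}\tag{9}$$
is irreducible. It is a finite cover of $\Omega$, so a proper closed subset of it projects into a proper closed subset of $\Omega$. After shrinking $\Omega$, we may thus assume that $\dim T_I=r(|I|)$ for all $g\in\Omega$ and $I\subset Z(g)$, for a single function $r$.

*Independence.* Take $\Gamma$ and $\mathcal G^\circ$ from Lemma 4, with generators $\beta_j-\beta_j'$. By (5) and (8), inequality (6) holds with
$$\rho=(1-Ce^{-cL}/k)\,G/D.$$
We will prove that $n^*>\rho-D$. This is trivial unless $n:=\lfloor\rho\rfloor-D\ge1$, which we now assume.

Let $H=\{y\in(\mathbb C^*)^d:y^\gamma=1\text{ for all }\gamma\in\Gamma\}$. Its character group is $\mathbb Z^d/\Gamma$, so the characters indexed by $\mathcal G^\circ$ are distinct.

Each $y\in H$ solves the system $g_j^0=y^{\beta_j}-y^{\beta_j'}=0$, $1\le j\le d$. The solution is simple, since the Jacobian in logarithmic coordinates has the independent rows $y^{\beta_j}(\beta_j-\beta_j')$. Choose $g^\nu\in\Omega$ tending to $g^0$. By the implicit function theorem, each point of $H$ is a limit of points of $Z(g^\nu)$. In particular, taking the trace in (6),
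$$\delta\ge|H|\ge|\mathcal G^\circ|\ge D\rho\ge\rho+2.$$
Lemma 3, with $m_0=n$, gives $r(m)=Dm$ for some $m\ge n$. Therefore, for every $g\in\Omega$, any $n$ points of $Z(g)$ are independent.

*Real zeros.* Take each $g_j$ to be a product of $L$ general real affine functions, one for each locus. Product systems of this kind are used to count Nash equilibria by McKelvey and McLennan (1997). A solution assigns $k-1$ of the equations to each locus and solves the resulting linear systems. Thus there are $\delta$ solutions, all real and simple. These properties persist under a small real perturbation of $g$, and real points of $\Omega$ are dense in $M^d$.

Since $L\ge2$, these solutions do not all have the same first coordinate. By irreducibility of (9) for $m=2$, we may shrink $\Omega$ so that the first coordinates of the points of $Z(g)$ are always distinct.

Now fix a real $g\in\Omega$ with all solutions real. Choose a product of simplices whose interior contains the $n$ solutions with the largest first coordinates, and which contains no other solution. To do so, place a facet of a large simplex at the first locus in a separating hyperplane, and take large simplices at the other loci.

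On this product, $F=\sum_jg_j^2$ has exactly $n$ zeros. They are independent, and the Hessian is positive definite at each because the solutions are simple. By Lemma 2, the singular data sets of size $n$ contain a nonempty open set. Hence $n^*\ge n+1>\rho-D$.

Finally, $G\ge3^{L-2}k^4/4$ gives $D^2/G\le36L^23^{-L}k^{-2}$. The term $D$ is therefore absorbed by adjusting $C$ and $c$, and (3) follows. $\square$

## APPENDIX C: PROOF OF COROLLARY 1

**PROOF OF PART A.** The first assertion follows from the definition of $n^*$. For singular data, Lemma 1 shows that the likelihood has infinite integral along every line $S+\mathbb RA$, for every $\boldsymbol\theta$. Tonelli's theorem shows that the posterior is improper. $\square$

**PROOF OF PART B.** The densities (1), with both parameters free, form a regular exponential family. Its MLE exists when the mean of the sufficient statistic lies in the interior of the convex support [Barndorff-Nielsen (1978), Theorem 9.13].

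Let $V^+$ be the direct sum of $V$ and the span of the $kL$ logarithms of allele frequencies. If the condition fails, a supporting hyperplane supplies a nonzero element of $V^+$ that is nonnegative on the interior of $\Delta$ and vanishes on the data. Its gradient vanishes there too.

By Section B.2, the elements of $V^+$ that vanish with their gradients at the first $\lceil G/D\rceil+D$ points almost surely form a space meeting $V$ only in zero. This space has dimension at most $kL$. A nonzero analytic function vanishes only on a null set, so each further point almost surely lowers the dimension, until it is zero.

The threshold for joint estimation is at least $n^*$ by Lemma 1, and $D+kL=o(G/D)$. $\square$

## APPENDIX D: PROOF OF THEOREM 2

We construct a curve of fitness maxima such that any $n$ distinct points on a short arc of it satisfy Lemma 2. It suffices to treat the largest permitted $n$. Put $q=2L-1$, so that $2n+1\le B^q$.

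**LEMMA 5.** *There is a nonzero $w\in\mathbb Z^d$ such that, for every integer $0\le s<B^q$, the differences $\beta-\beta'$ of gametes satisfying*
$$w\cdot(\beta+\beta'')=w\cdot(\beta'+\beta'')=s\quad\text{for some gamete }\beta''$$
*span $w^\perp$. In particular, the genotypes with $w\cdot\alpha=s$ affinely span that hyperplane.*

**PROOF.** Number the $2L$ gene positions of a genotype $r=0,\dots,q$, two to each locus. Put
$$b_r=B^r\ \ (r<q),\qquad b_q=1+B+\dots+B^{q-1}.$$
Let $\mathcal O=\{-1,0,1\}^{q+1}$, with coordinates indexed from $0$, and let $\pi(o)=\sum_{j=0}^qo_jB^j$. The *patches* of position $r$ are the sets $tb_r+\pi(\mathcal O)$, for integers $0\le t<B$.

The patches of the two positions at a locus contain at most $2B\cdot9^L\le k$ integers. Give the alleles at that locus *scores* that use exactly these integers, with repetitions if necessary, and give the reference allele score $0$. Let $w$ be the vector of scores of the nonreference alleles.

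Fix $s=\sum_{r<q}s_rB^r$, written in base $B$. For $0\le h<B$, put $t_q=h$. For $r<q$, put $t_r=s_r-h+\epsilon_rB$, where $\epsilon_r\in\{0,1\}$ is chosen so that $0\le t_r<B$. Then
$$\sum_{r=0}^qt_rb_r=s+\pi(\epsilon),\qquad\epsilon=(0,\epsilon_0,\dots,\epsilon_{q-1}).$$
Thus placing an allele of score $t_rb_r+\pi(o^r)$ in each position $r$ gives total score $s$ whenever the offsets $o^r\in\mathcal O$ sum to $-\epsilon$. As $h$ varies, each $t_r$ takes all $B$ values.

Let $u\in\mathbb R^d$ be orthogonal to all the differences in the statement. View $u$ as a function of alleles that is zero on the reference alleles. Its sum is the same on any two genotypes of score $s$ that differ in at most one gene per locus. We must show that $u$ is a multiple of $w$.

Any offset in one position can be compensated by the other positions, so every allele occurs in a genotype of score $s$. Exchanging alleles of equal score shows that $u$ depends only on the locus and the score. Write $u_r(z)$ for its value at score $z$ at the locus of position $r$. For fixed $h$, put $\varphi_r(o)=u_r(t_rb_r+\pi(o))$.

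Take positions $r,r'$ at different loci, and take $o,o+\mathbf e_j\in\mathcal O$. Compare the offsets $(o+\mathbf e_j,0)$ and $(o,\mathbf e_j)$ in these two positions. The remaining positions, of which there are at least two, can supply the common remainder $-\epsilon-o-\mathbf e_j\in[-2,1]^{q+1}$. Hence
$$\varphi_r(o+\mathbf e_j)-\varphi_r(o)=\varphi_{r'}(\mathbf e_j)-\varphi_{r'}(0).$$
So all increments in direction $j$, in all positions, equal a single number $\lambda_j(h)$.

Replacing $h$ by $h+1$ shifts the argument of $\varphi_q$ by $(1,\dots,1,0)$. The overlap of the two boxes contains an increment in every direction, so $\lambda_j$ does not depend on $h$.

For $r<q$, the increments along $0,B^r,\dots,B\cdot B^r$ give $u_r(B^{r+1})-u_r(0)=B\lambda_r$. The patch with $t=0$ shows that the same difference is $\lambda_{r+1}$. Thus $\lambda_j=\lambda_0B^j$, and $u_r(z)-\lambda_0z$ is constant on each patch. Consecutive patches overlap, and the first contains $z=0$, where $u_r$ vanishes. Therefore $u=\lambda_0w$. $\square$

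*The curve.* Choose gamete differences $\beta_j-\beta_j'$, $1\le j<d$, forming a basis of $w^\perp$. Put
$$g_j(y)=y^{\beta_j}-y^{\beta_j'},\qquad A=\sum_{j<d}g_j^2\in V.$$
In the positive orthant, $A$ vanishes exactly on the curve $y(\tau)=(e^{\tau w_1},\dots,e^{\tau w_d})$. The gradients of the $g_j$ are linearly independent along it.

*Interpolation on a short arc.* Put $\ell_0=1$, and choose linear forms $\ell_1,\dots,\ell_{d-1}$ that complete $\alpha\mapsto w\cdot\alpha$ to a basis. For $f=\sum_\alpha c_\alpha y^\alpha\in V$, define
$$f_i(\tau)=\sum_\alpha c_\alpha\ell_i(\alpha)e^{\tau w\cdot\alpha},\qquad0\le i<d.$$
Then $f_0(\tau)=f(y(\tau))$, and $f_0',f_1,\dots,f_{d-1}$ are the derivatives of $f$ at $y(\tau)$ in $d$ independent directions.

The functionals $f\mapsto f_i^{(j)}(0)$, for $0\le i<d$ and $0\le j\le2n$, are linearly independent. Indeed, a relation among them has the form
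$$\sum_iP_i(w\cdot\alpha)\ell_i(\alpha)=0\quad\text{for all }\alpha\in\mathcal G,\qquad\deg P_i\le2n.$$
By Lemma 5, each $P_i$ vanishes at $B^q>2n$ integers, and so is zero.

Consider the divided differences of the $f_i$ on the initial segments of the list of nodes
$$(\tau_1,\dots,\tau_n,\tau_1,\dots,\tau_n,0).$$
They define a linear map on $V$ that is continuous in $(\tau_1,\dots,\tau_n)$ and onto at the origin. Near the origin it is therefore onto, with a continuous right inverse. In particular, the points $y(\tau_j)$ are independent whenever the $\tau_j$ are small and distinct.

Using the right inverse, choose $f$ so that the last divided difference of $f_0$ is $1$ and all the other divided differences are $0$. Then $f$ and its gradient vanish at each $y(\tau_j)$, and
$$f_0(\tau)=\prod_{j=1}^n(\tau-\tau_j)^2\cdot f_0[\tau_1,\dots,\tau_n,\tau_1,\dots,\tau_n,\tau].\tag{10}$$
The last factor is jointly continuous and equals $1$ at the origin. So there is an $\omega>0$ such that all these conclusions hold, and that factor is positive, whenever $|\tau|,|\tau_1|,\dots,|\tau_n|\le\omega$.

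*The domain.* Choose an interior point $x_0$ of $\Delta$ such that the line $x_0+\mathbb Rw$ misses all faces of codimension at least two. Almost every interior point has this property. As $\varepsilon\to0$, the rescaled curve $(y(\varepsilon\tau)-\mathbf1)/\varepsilon$ converges to $\tau w$ in $C^1$ on bounded intervals.

Hence, for small $\varepsilon$, the product of simplices $\mathbf1+\varepsilon(\Delta-x_0)$ lies in the positive orthant and meets the curve in a single arc, on which $|\tau|\le\omega$. The arc meets the boundary only at its two ends, transversally and in the relative interiors of facets. We identify this product with $\Delta$.

Take distinct interior points $y(\tau_1),\dots,y(\tau_n)$ of the arc, and take $f$ as above. At each of them, the Hessian of $A$ is positive semidefinite, with kernel the tangent line. By (10), the Hessian of $f$ is positive on that line. So for large $\Lambda$, the polynomial $f+\Lambda A$ has positive definite Hessians at these points and is positive on punctured neighborhoods of them.

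Outside those neighborhoods, $f>0$ wherever $A=0$ in $\Delta$. By compactness, increasing $\Lambda$ makes $f+\Lambda A$ positive on the rest of $\Delta$. Lemma 2 now shows that every $n$-tuple of distinct interior points of the arc lies in the interior of the set of singular data.

*Strong selection.* Cover the arc by finitely many charts with coordinates $(\zeta,g_1,\dots,g_{d-1})$. Near an endpoint, transversality lets us take $\zeta$ to be the allele frequency that vanishes on the facet. There the neutral density is $\zeta^{\theta_{ia}-1}$ times a positive continuous function, on $\zeta>0$. In the other charts it is positive and continuous.

Rescale each $g_j$ by $\sigma^{-1/2}$. Dominated convergence and a partition of unity show that
$$\sigma^{(d-1)/2}e^{-\sigma A}f_{\rm Neut}\,dx$$
converges weakly to a finite nonzero measure on the arc that has a density. The contribution from outside the charts is exponentially small.

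The data thus converge in distribution to $n$ independent points from a law without atoms on the arc. These points are almost surely distinct and interior. The interior of the singular set therefore has limiting measure one, and the portmanteau theorem completes the proof. $\square$
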